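\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\msr}{\mathcal{M}_+(\mathcal{X})}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HT}{\mathcal{H}_{\mathrm{TV}}}
\newcommand{\dum}{\mathfrak{d}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Unbalanced Kantorovich--Rubinstein estimation on finite spaces:\\ Optimal deviation bounds without a sampling model}
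\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hundrieser, Heinemann, Klatt, Struleva and Munk bounded the expected Kantorovich--Rubinstein (KR) error of an empirical measure, in three sampling models, by a chaining constant times a standard deviation. We remove the sampling model and improve both factors. For an arbitrary random measure, the standard deviation can be replaced by the largest mean absolute error on a fixed set, and the chaining constant by a kernel constant which never exceeds it. The resulting inequality is optimal within a factor $1.79$ for every finite metric space, population measure, order $p$ and mass penalty $C$. For $p=1$ and uncorrelated errors the kernel constant is exactly optimal. On subsets of the $D$-dimensional cube we determine its worst-case order in all regimes. At $D=2p$ it is the square root of a logarithm. We also find the sharp dependence on the number of support points for transport plans. For barycenters we obtain a Hausdorff bound which is uniform in the population measures, and show that its exponential growth is unavoidable.
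\end{abstract}

\section{Introduction}

Optimal transport (OT) compares distributions through the geometry of their ground space and is now a standard tool in imaging and statistics \citep{PC19}. Many data sets, such as photon counts in microscopy, carry information in their total mass, which is lost by normalization. Unbalanced optimal transport (UOT) retains it by allowing mass to be created or destroyed at a price \citep{CPSV18,LMS18}. We consider the $(p,C)$-Kantorovich--Rubinstein distance (KRD) of \citet{HKM23}, for which this price is linear.

A statistical theory for the KRD on finite spaces was developed by \citet{HHKSM} for multinomial, Bernoulli and thinned Poisson sampling. Real measurements may be dependent, biased or heavy-tailed, and the duration of an experiment may depend on its outcome. We therefore ask which property of an estimator is needed for their bounds, and which constant is the correct one. It turns out that accuracy in mean on each fixed set suffices, and that the best constant under this hypothesis can be identified on every space.

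\subsection{Kantorovich--Rubinstein Quantities and Notation}

Let $(\X,d)$ be a metric space with $M$ points and $\msr$ the cone of non-negative measures on it. We write $\MM(\mu)$ for the total mass, $\langle f,\xi\rangle=\sum_x f(x)\xi(x)$, and $\TV(\mu,\nu)=\|\mu-\nu\|_1$. For $p\ge1$ and $C>0$ the KRD is given by
\begin{equation}\label{eq:KR}
\KR_{p,C}^p(\mu,\nu)=\min_{\pi}\ \sum_{x,y}d^p(x,y)\pi(x,y)+C^p\Big(\frac{\MM(\mu)+\MM(\nu)}{2}-\MM(\pi)\Big),
\end{equation}
where $\pi\ge0$ has marginals at most $\mu$ and $\nu$. It is a metric \citep{HKM23}, and $\KR^p_{p,C}\le \frac{C^p}{2}\TV$. The minimizers in \eqref{eq:KR} are the \emph{UOT plans}, and we denote their set by $\mathbf P(\mu,\nu)$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\KR_{p,C}^p(\mu,\nu)=\max\Big\{\langle\phi,\mu\rangle-\langle\psi,\nu\rangle:\ \phi\le \tfrac{C^p}{2},\ \psi\ge-\tfrac{C^p}{2},\ \phi(x)-\psi(y)\le d^p(x,y)\Big\},
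\end{equation}
and for optimal $\phi,\psi,\pi$ the last constraint is an equality on the support of $\pi$. For $p=1$ the function $f=\min\{C/2,\min_y[\psi(y)+d(\cdot,y)]\}$ lies between $\phi$ and $\psi$. Hence
\begin{equation}\label{eq:dual1}
\KR_{1,C}(\mu,\nu)=\max\{\langle f,\mu-\nu\rangle:\ |f|\le C/2,\ f\text{ is $1$-Lipschitz}\},
\end{equation}
which is a norm of $\mu-\nu$.

Suppose that $\X$ lies in a metric space $\Y$ whose closed balls are compact. A \emph{$(p,C)$-barycenter} of $\mu^1,\dots,\mu^J\in\msr$ minimizes $\sum_i\KR^p_{p,C}(\mu^i,\nu)$ over finite Borel measures $\nu$ on $\Y$, with the sum in \eqref{eq:KR} read as an integral. Sets of plans or barycenters are compared in the Hausdorff distance $\HT$ induced by $\TV$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $p$ and the dimension $D$.

\subsection{On Deviation Bounds for Plug-in Estimators}

In the Poisson intensity model of \citet{HHKSM} the estimator is $\hat\mu_{t,s}(x)=B_xP_x/(st)$, with independent $B_x\sim\mathrm{Ber}(s)$ and $P_x\sim\mathrm{Poi}(t\mu(x))$. Their main bound (Theorem 2.5 there, before Jensen's inequality is applied) reads
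\begin{equation}\label{eq:old}
\E\big[\KR_{p,C}^p(\hat\mu_{t,s},\mu)\big]\le \mathcal E\,\sigma,\qquad \sigma^2=\sum_x\mathrm{Var}\,\hat\mu_{t,s}(x)=\frac{\MM(\mu)}{st}+\frac{1-s}{s}\sum_x\mu(x)^2 .
\end{equation}
For very small $C$ they use the total variation bound instead. The constant $\mathcal E$ is a weighted sum of square roots of covering numbers. It comes from a tree approximation, in the tradition of \citet{Dud69}, \citet{BL14}, \citet{FG15}, \citet{WB19} and \citet{SSZM19}. For $\X\subset[0,1]^D$ and fixed $C$ it is at most of order $1$, $\log M$ or $M^{1/2-p/D}$, according as $D<2p$, $D=2p$ or $D>2p$.

The closest later work is that of \citet{SHSM}. They extend the tree argument to time-stationary point processes whose variances, summed over any partition, obey a growth condition. Their bound also has a full logarithm at $D=2p$. For $p=1$ and $D=2$ the square root of the logarithm is classical under independence \citep{AKT84,Tal92}, and \citet{BL21} obtain it under mixing conditions by Fourier analysis.

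Our argument passes through deterministic comparisons between transport costs and norms. Such comparisons are known for Zolotarev norms on the line \citep{Rio09} and, for $p=2$, in every dimension \citep{BB25}. \citet{Zig26} uses a comparison with a Besov-type sum over scales, and \citet{VG23} study the control of Wasserstein distances by kernel norms.

\subsection{Contributions: Weak Error and Optimal Constants}

An \emph{estimator} is any random element $\hat\mu$ of $\msr$ with $\E\,\MM(\hat\mu)<\infty$. Its \emph{weak error} is
\[
\Delta(\hat\mu,\mu)=\max_{f\in\{-1,1\}^\X}\E\,|\langle f,\hat\mu-\mu\rangle| .
\]
This lies between $\max_{A\subset\X}\E|\hat\mu(A)-\mu(A)|$ and twice that number. In the setting of \eqref{eq:old} it is at most $\sigma$. Our results are the following.
\begin{enumerate}
\item[(\textsf A)] Every estimator satisfies $\E[\KR^p_{p,C}(\hat\mu,\mu)]\le K_G\,\Gamma\,\Delta(\hat\mu,\mu)$, where $K_G<1.79$ is Grothendieck's constant and $\Gamma\le\mathcal E$. No constant below $\Gamma$ is valid. A refinement replaces $M$ by an effective support size (Theorems \ref{thm:main} and \ref{thm:opt}).
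\item[(\textsf B)] On subsets of $[0,1]^D$ we determine the worst-case order of the optimal constant, jointly in $C$ and the support size. At $D=2p$ it grows like $\sqrt{\log M}$ (Theorem \ref{thm:euclid}).
\item[(\textsf C)] The set of UOT plans is $(2M-1)$-Lipschitz in the marginals, and the resulting statistical factor $M^{3/2}$ is sharp already for Poisson sampling (Section \ref{sec:plans}).
\item[(\textsf D)] Sets of barycenters converge in $\HT$, with a constant depending only on $J$ and $M$. For $J=3$ every estimator can need an observation time exponential in $M$ (Section \ref{sec:bary}).
\end{enumerate}
Parts (\textsf C) and (\textsf D) address the questions in Remarks 3.5 and 4.3 of \citet{HHKSM}. Part (\textsf A) adapts the theory of absolutely summing operators \citep{Pie67,LP68}. Optimality in (\textsf A) and (\textsf B) refers to the stated classes of estimators, and the lower bounds use dependent errors. We do not claim that $\Gamma$ is optimal within one particular independent sampling model.

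\section{Deviation Bounds for the Kantorovich--Rubinstein Distance}\label{sec:dist}

Throughout this section $\mu\in\msr$, $p\ge1$ and $C>0$ are fixed. Omitted proofs are in Appendices \ref{app:opt} and \ref{app:euclid}.

\subsection{Stability Bounds via Kernel Seminorms}

A \emph{kernel seminorm} on $\R^\X$ has the form $N(\xi)=\|\sum_x\xi(x)\Phi(x)\|$ for a map $\Phi$ from $\X$ to a real Hilbert space. Its \emph{radius} is $\rad(N)=\max_x\|\Phi(x)\|$. For example, a partition $\Q$ of $\X$ gives the kernel seminorm $N_\Q(\xi)=(\sum_{Q\in\Q}\xi(Q)^2)^{1/2}$ of radius one. We call a pair $(N,\tau)$ with $\tau\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\KR^p_{p,C}(\nu,\mu)\le N(\nu-\mu)+\tau\,\TV(\nu,\mu)\qquad\text{for all }\nu\in\msr .
\end{equation}
For $n\in\N\cup\{\infty\}$ define the \emph{kernel constant} and the associated error by
\begin{align*}
\Gamma_n&=\inf\{\rad(N)+\tau\sqrt n:\ (N,\tau)\text{ admissible}\},\\
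\Delta_n(\hat\mu,\mu)&=\max\big\{\Delta(\hat\mu,\mu),\ n^{-1/2}\,\E\,\TV(\hat\mu,\mu)\big\}.
\end{align*}
For $n=\infty$ only $\tau=0$ is allowed, and $\Delta_\infty=\Delta$. We write $\Gamma=\Gamma_\infty$.

\begin{lemma}[Sums of kernel seminorms]\label{lem:sum}
Let $N_1,\dots,N_k$ be kernel seminorms of radius at most one and $b_1,\dots,b_k\ge0$. Then $\sum_jb_jN_j$ is dominated by a kernel seminorm of radius at most $\sum_jb_j$. In particular, if partitions $\Q_j$ satisfy
\begin{equation}\label{eq:tree}
\KR^p_{p,C}(\nu,\mu)\le\sum_jb_j\sum_{Q\in\Q_j}|\nu(Q)-\mu(Q)|\qquad\text{for all }\nu\in\msr,
\end{equation}
then $\Gamma\le\sum_jb_j|\Q_j|^{1/2}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\sum_j b_jN_j\le(\sum_jb_j)^{1/2}(\sum_jb_jN_j^2)^{1/2}$. The right-hand side is the kernel seminorm of a weighted direct sum of the maps $\Phi_j$. For the second claim use $\sum_{Q\in\Q}|\xi(Q)|\le|\Q|^{1/2}N_\Q(\xi)$.
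\end{proof}

Lemma 2.1 of \citet{HHKSM} is a bound of the form \eqref{eq:tree}, and their constant $\mathcal E$ in \eqref{eq:old} is constructed as an upper bound for $\sum_jb_j|\Q_j|^{1/2}$. Thus
\begin{equation}\label{eq:compare}
\Gamma_n\le\Gamma\le\mathcal E .
\end{equation}
Since $\|\xi\|_1\le\sqrt M\|\xi\|_2$, Lemma \ref{lem:sum} also gives $\Gamma_n=\Gamma$ for $n\ge M$.

The probabilistic input is Grothendieck's inequality \citep[see][]{Pis12}. It states that for a real matrix $(a_{ij})$ and vectors $u_i,v_j$ in the unit ball of a Hilbert space,
\[
\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\le K_G\max_{\varepsilon_i,f_j\in\{-1,1\}}\sum_{i,j}a_{ij}\varepsilon_if_j,\qquad K_G<1.79 .
\]

\begin{lemma}[Kernel seminorms and weak error]\label{lem:groth}
Every integrable random vector $\xi$ in $\R^\X$ and every kernel seminorm $N$ satisfy $\E\,N(\xi)\le K_G\rad(N)\max_{f\in\{-1,1\}^\X}\E|\langle f,\xi\rangle|$.
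\end{lemma}
\begin{proof}
By approximation in $L^1$ we may assume that $\xi$ takes finitely many values $\xi_i$, with probabilities $q_i$. Choose unit vectors $u_i$ with $N(\xi_i)=\sum_x\xi_i(x)\langle u_i,\Phi(x)\rangle$, and apply Grothendieck's inequality to $a_{ix}=q_i\xi_i(x)$.
\end{proof}

\subsection{Deviation Bound for Arbitrary Estimators}

\begin{theorem}[Expected deviation without a sampling model]\label{thm:main}
For every estimator $\hat\mu$ and every $n\in\N\cup\{\infty\}$,
\begin{equation}\label{eq:main}
\E\big[\KR^p_{p,C}(\hat\mu,\mu)\big]\le K_G\,\Gamma_n\,\Delta_n(\hat\mu,\mu).
\end{equation}
If $\E[(\hat\mu-\mu)(\hat\mu-\mu)^\top]$ is dominated, in the positive semidefinite order, by a diagonal matrix of trace $\sigma^2$, then also
\begin{equation}\label{eq:main2}
\E\big[\KR^p_{p,C}(\hat\mu,\mu)\big]\le\Gamma\,\sigma .
\end{equation}
\end{theorem}
\begin{proof}
For \eqref{eq:main}, take expectations in \eqref{eq:adm}, apply Lemma \ref{lem:groth}, and minimize over admissible pairs. For \eqref{eq:main2}, let $W$ be the diagonal matrix and $G$ the Gram matrix of $\Phi$. Then $\E\,N(\hat\mu-\mu)^2\le\tr(GW)\le\rad(N)^2\sigma^2$.
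\end{proof}

By \eqref{eq:compare}, inequality \eqref{eq:main2} contains \eqref{eq:old} with no loss of constants. The total variation bound for small $C$ corresponds to the admissible pair $(0,C^p/2)$. In \eqref{eq:main} one has $\Delta_n=\Delta$ as soon as $n\ge(\E\,\TV/\Delta)^2$, so this ratio acts as an effective support size.

Because Lemma \ref{lem:groth} makes no assumption on $\xi$, it survives reweighting and data-dependent selection. Moment bounds and time-uniform bounds therefore transfer from scalar errors to the KRD with the same constant.

\begin{corollary}[Moments and uniformity in time]\label{cor:mom}
For $1\le q<\infty$, estimators $\hat\mu_1,\dots,\hat\mu_T$ and weights $c_t\ge0$,
\[
\Big\|\max_tc_t\,\KR^p_{p,C}(\hat\mu_t,\mu)\Big\|_{L^q}\le K_G\,\Gamma\max_{f\in\{-1,1\}^\X}\Big\|\max_tc_t|\langle f,\hat\mu_t-\mu\rangle|\Big\|_{L^q}.
\]
\end{corollary}
\begin{proof}
Let $t^*$ be a random index attaining the maximum on the left. Let $Z\ge0$ be bounded and of norm at most one in the dual of $L^q$. Apply Lemma \ref{lem:groth} to $\xi=Zc_{t^*}(\hat\mu_{t^*}-\mu)$ and an admissible pair $(N,0)$. Then use H\"older's inequality and take the supremum over $Z$.
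\end{proof}

\subsection{Optimality of the Constant}

Theorem \ref{thm:main} has a converse for each individual space and population measure.

\begin{theorem}[Optimality of the kernel constant]\label{thm:opt}
Let $n\in\N\cup\{\infty\}$ and $\kappa>0$.
\begin{enumerate}
\item[(i)] If $\E[\KR^p_{p,C}(\hat\mu,\mu)]\le\kappa\,\Delta_n(\hat\mu,\mu)$ for all estimators, then $\kappa\ge\Gamma_n$.
\item[(ii)] If $\mu$ has full support and this inequality holds for all unbiased estimators, then $\kappa\ge\Gamma_n/2$.
\item[(iii)] Let $p=1$ and let $\mu$ have full support. If $\E[\KR_{1,C}(\hat\mu,\mu)]\le\kappa(\sum_x\mathrm{Var}\,\hat\mu(x))^{1/2}$ for all unbiased estimators with uncorrelated coordinates, then $\kappa\ge\Gamma$.
\end{enumerate}
\end{theorem}

Thus the best constant in \eqref{eq:main} lies in $[\Gamma_n,K_G\Gamma_n]$, and in the setting of (iii) the best constant in \eqref{eq:main2} equals $\Gamma$.

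\subsection{Explicit Constants for Euclidean Spaces}

We now evaluate $\Gamma_n$ for finite $\X\subset[0,1]^D$ with the Euclidean metric. Let $\Q_j$ be the partition of $[0,1]^D$ into dyadic cubes of side $2^{-j}$, and let $N_j=N_{\Q_j}$. In the critical dimension the tree argument adds up the seminorms $N_j$. The following inequality, our main geometric step, shows that their squares may be added instead.

\begin{lemma}[Stability bound in the critical dimension]\label{lem:crit}
Let $D=2p>2$ and let $0\le l\le L$ be integers. For all $\alpha,\beta\in\msr$ and $\xi=\alpha-\beta$,
\[
\KR^p_{p,C}(\alpha,\beta)\lesssim C^p2^{lD/2}N_l(\xi)+\Big(\sum_{j=l+1}^LN_j(\xi)^2\Big)^{1/2}+2^{-Lp}\|\xi\|_1 .
\]
\end{lemma}

\begin{theorem}[Optimal constant on the cube]\label{thm:euclid}
For $D,n\in\N$, $p\ge1$ and $C>0$ put
\[
S_n=\Big(C^{2p}+\sum_{k=2}^n\min\{C,k^{-1/D}\}^{2p}\Big)^{1/2}.
\]
Then $\Gamma_n\lesssim S_n$ for every finite $\X\subset[0,1]^D$ and every $\mu\in\msr$. In particular $\Gamma\lesssim S_M$. Conversely, $\Gamma_n\gtrsim S_n$ for the uniform measure on a regular grid with at most $2^Dn$ points.
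\end{theorem}

For $C\le1$ the order of $S_n$ is
\begin{equation}\label{eq:Sn}
S_n\asymp\begin{cases}
C^p\sqrt n,&\text{if }n\le C^{-D},\\
C^{p-D/2},&\text{if }n>C^{-D}\text{ and }D<2p,\\
\sqrt{1+\log(nC^D)},&\text{if }n>C^{-D}\text{ and }D=2p,\\
n^{1/2-p/D},&\text{if }n>C^{-D}\text{ and }D>2p.
\end{cases}
\end{equation}

\begin{remark}
The gain at $D=2p$ cannot be deduced from covering numbers. Let $\X=\{0,1\}^m$ and $C=1$, and let $d^p(x,y)=2^{-i/2}$ when the common prefix of $x\neq y$ has length $i$. The covering numbers are at most $2\varepsilon^{-2p}$ for $\varepsilon\le1$. Let $\mu$ be the uniform probability measure, $t\ge2^m$ and $\xi=\hat\mu_{t,1}-\mu$. Write $Q_j(x)$ for the set of words sharing their first $j$ letters with $x$. Then
\[
\phi(x)=\psi(x)=\frac18\sum_{j=1}^m2^{-j/2}\,\mathrm{sign}\,\xi(Q_j(x))
\]
is feasible in \eqref{eq:dual}. Comparing second and fourth moments gives $\E|P-\lambda|\ge\sqrt\lambda/2$ for $P\sim\mathrm{Poi}(\lambda)$ and $\lambda\ge1$. Hence $\E[\KR^p_{p,C}(\hat\mu_{t,1},\mu)]\ge m/(16\sqrt t)$. Under a covering assumption alone the factor $\log M$ is therefore needed, in line with the conjecture in Section 2.4 of \citet{HHKSM}.
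\end{remark}

\section{Deviation Bounds for Unbalanced Transport Plans}\label{sec:plans}

\citet[Theorem 3.1]{HHKSM} deduce from a result of \citet{Li94} that UOT plans are stable with constant $4(M+1)$, and they ask for the sharp dependence on $M$. We improve the constant, drop their additional terms for the total masses, and show that the order is correct. The proofs are in Appendix \ref{app:plans}.

\begin{theorem}[Expected deviation of plans]\label{thm:plan}
For all $p\ge1$, $C>0$ and $\mu,\nu,\mu',\nu'\in\msr$,
\[
\HT\big(\mathbf P(\mu',\nu'),\mathbf P(\mu,\nu)\big)\le(2M-1)\big(\TV(\mu',\mu)+\TV(\nu',\nu)\big).
\]
Consequently, arbitrary estimators satisfy
\[
\E\,\HT\big(\mathbf P(\hat\mu,\hat\nu),\mathbf P(\mu,\nu)\big)\le4M^{3/2}\big(\Delta(\hat\mu,\mu)+\Delta(\hat\nu,\nu)\big).
\]
\end{theorem}

The same bounds hold for the plans restricted to $\{d<C\}$, as considered in that paper, since restriction does not increase $\TV$. One might expect independent errors to cancel and yield a smaller power of $M$. In general they do not.

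\begin{theorem}[Sharpness for plans]\label{thm:planlow}
Let $p\ge1$, $C=1$ and $M=3k+1$ with $k\in\N$. There are a metric space with $M$ points and non-zero $\mu,\nu\in\msr$ with a unique UOT plan such that, for independent Poisson estimators,
\[
\liminf_{t\to\infty}\sqrt t\;\E\,\HT\big(\mathbf P(\hat\mu_{t,1},\hat\nu_{t,1}),\mathbf P(\mu,\nu)\big)\ge\tfrac1{32}M^{3/2}\,\MM(\mu+\nu)^{1/2}.
\]
\end{theorem}

Here $\Delta(\hat\mu_{t,1},\mu)\le(\MM(\mu)/t)^{1/2}$ and $\E\,\TV(\hat\mu_{t,1},\mu)\le(M\,\MM(\mu)/t)^{1/2}$. Both bounds in Theorem \ref{thm:plan} are therefore of optimal order in $M$.

\section{Deviation Bounds for Barycenters}\label{sec:bary}

Let $\mathbf B$ and $\hat{\mathbf B}$ be the sets of $(p,C)$-barycenters of $\mu^1,\dots,\mu^J$ and of estimators $\hat\mu^1,\dots,\hat\mu^J$. Theorem 4.2 of \citet{HHKSM} bounds the distance from $\hat{\mathbf B}$ to $\mathbf B$ in one direction. Its constant involves the inverse of an optimality gap, which depends on the measures and their locations. The opposite direction is left open there. The proofs for this section are in Appendix \ref{app:bary}.

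\begin{theorem}[Expected Hausdorff deviation of barycenters]\label{thm:bary}
For all $p\ge1$, $C>0$, all population measures and all estimators,
\[
\E\,\HT(\hat{\mathbf B},\mathbf B)\le2M^{3/2}J^{1+JM/2}\sum_{i=1}^J\Delta(\hat\mu^i,\mu^i).
\]
After multiplication by $C^p/2$, the same bound holds for the $p$-th power of the Hausdorff distance induced by $\KR_{p,C}$.
\end{theorem}

This constant does not depend on the measures, the metric, $p$ or $C$. On well-conditioned instances it can exceed the earlier one. The next result shows that every uniform constant must grow exponentially, whichever estimator of the barycenter is used.

\begin{theorem}[Exponential lower bound]\label{thm:barylow}
Let $J=3$, $p\ge1$, $C^p=5/2$ and $M=3k+3$ with $k\in\N$. There are a compact connected metric space $\Y$ and a subset $\X$ of $M$ points with the following property. For every $t>0$ and every estimator $\tilde\nu$ computed from independent $\hat\mu^1_{t,1},\hat\mu^2_{t,1},\hat\mu^3_{t,1}$, there are $\mu^1,\mu^2,\mu^3\in\msr$, each of mass at most $M$, with a unique barycenter $\nu^\star$ and
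\[
\E\,\KR_{p,C}(\tilde\nu,\nu^\star)\ge\tfrac18\min\{1,2^kt^{-1/2}\}^{1/p}.
\]
\end{theorem}

\section{Application: Thinning, Dependence and Heavy Tails}

To apply Theorem \ref{thm:main} it is enough to control real-valued errors. We begin with one of the models of \citet{HHKSM}.

\begin{example}[Bernoulli model]
Let $\mu$ be the counting measure on $\X\subset[0,1]^D$, and let $\hat\mu(x)=B_x/s$ with independent $B_x\sim\mathrm{Ber}(s)$ and $0<s<1$. Then $\Delta\le\sigma=(M(1-s)/s)^{1/2}$ and $\E\,\TV=2M(1-s)$. Hence $\Delta_n\le\sigma$ for $n=\lceil4Ms(1-s)\rceil$, and $\E[\KR^p_{p,C}(\hat\mu,\mu)]\lesssim S_n\sigma$. For $D>2p$ and $C\le1$ the factor $M^{1/2-p/D}$ is replaced by $n^{1/2-p/D}$. For small $s$ this is the familiar truncation of fine scales \citep{WB19}. The gain is equally large when $s$ is close to one.
\end{example}

Since $S_n$ does not depend on $\X$, the Euclidean bound extends to measures with arbitrary support.

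\begin{corollary}[General measures on the cube]\label{cor:cube}
Let $\mu$ be a Borel measure and $\hat\mu$ a random Borel measure on $[0,1]^D$, with $\MM(\mu)\le1$ and $\E\,\MM(\hat\mu)\le1$. Let $C,\varepsilon\in(0,1]$ and suppose that $\E|\hat\mu(A)-\mu(A)|\le\varepsilon$ for every Borel set $A$. Then
\[
\E\big[\KR^p_{p,C}(\hat\mu,\mu)\big]\lesssim\begin{cases}
C^{p-D/2}\,\varepsilon,&\text{if }D<2p,\\
\varepsilon\sqrt{\log(2+C^p/\varepsilon)},&\text{if }D=2p,\\
\varepsilon^{2p/D},&\text{if }D>2p.
\end{cases}
\]
\end{corollary}
\begin{proof}
Move the mass of each cube of $\Q_L$ to its centre. The resulting measures satisfy $\Delta\le2\varepsilon$ and $\E\,\TV\le2$, so $\Delta_n\le2\varepsilon$ for $n=\lceil\varepsilon^{-2}\rceil$. Apply Theorems \ref{thm:main} and \ref{thm:euclid} together with \eqref{eq:Sn}. The KRD is a metric on finite Borel measures \citep{SHSM}, and the discretizations converge in it as $L\to\infty$. Fatou's lemma concludes the proof.
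\end{proof}

\begin{example}[Point processes]
The partition variance condition of \citet{SHSM}, applied only to the partitions $\{A,A^c\}$, gives $\varepsilon=O(t^{(\beta-1)/2})$ in their notation. After rescaling the masses, Corollary \ref{cor:cube} recovers their rates on the cube, with the critical logarithm replaced by its square root. It needs neither stationarity nor finite variances. For instance, let $\hat\mu$ be the average of $t$ independent copies of a random measure with mean $\mu$, whose total mass has a finite moment of order $q\in(1,2)$. The inequality of \citet{vBE65}, $\E|\sum_iY_i|^q\le2\sum_i\E|Y_i|^q$ for independent centred $Y_i$, gives $\varepsilon=O(t^{1/q-1})$.
\end{example}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Proof of the Optimality Statement}\label{app:opt}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) We follow the separation argument behind the domination theorem of \citet{Pie67}. Let $I=\{-1,1\}^\X\cup\{*\}$, and put
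\[
g_f(\nu)=|\langle f,\nu-\mu\rangle|,\qquad g_*(\nu)=n^{-1/2}\,\TV(\nu,\mu).
\]
For $n=\infty$ omit the index $*$. Consider the convex hull in $\R^I$ of the vectors $(\kappa g_i(\nu)-\KR^p_{p,C}(\nu,\mu))_{i\in I}$ with $\nu\in\msr$. The hypothesis, applied to estimators with finitely many values, says that this hull misses the open negative orthant. A separating hyperplane gives a probability vector $\lambda$ on $I$ with
\[
\KR^p_{p,C}(\nu,\mu)\le\kappa\sum_{i\in I}\lambda_ig_i(\nu)\qquad\text{for all }\nu\in\msr .
\]
Put $\Phi(x)=\kappa\sqrt{1-\lambda_*}\,(\sqrt{\lambda_f}\,f(x))_f$ and $\tau=\kappa\lambda_*/\sqrt n$, where $\lambda_*=0$ if $n=\infty$. By Cauchy--Schwarz the corresponding pair $(N,\tau)$ is admissible. Since $\rad(N)=\kappa(1-\lambda_*)$, we obtain $\Gamma_n\le\kappa$.

(ii) Let $\hat\nu$ be any estimator. Using an independent coin, let $\hat\mu=\hat\nu$ with probability $\varepsilon$, and $\hat\mu=\mu-\frac{\varepsilon}{1-\varepsilon}(\E\hat\nu-\mu)$ otherwise. For small $\varepsilon$ this is non-negative, because $\mu$ has full support, and it is unbiased. Jensen's inequality gives $\Delta_n(\hat\mu,\mu)\le2\varepsilon\Delta_n(\hat\nu,\mu)$, while $\E[\KR^p_{p,C}(\hat\mu,\mu)]\ge\varepsilon\,\E[\KR^p_{p,C}(\hat\nu,\mu)]$. So the hypothesis of (i) holds with $2\kappa$.

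(iii) Let $\|\cdot\|$ be the norm in \eqref{eq:dual1}, and let $\mathcal G$ be the compact convex set of positive semidefinite matrices with unit diagonal. Let $\zeta$ be a random vector with finitely many values, all of norm one, and put $\Sigma=\E\,\zeta\zeta^\top$. By semidefinite duality there is a diagonal matrix $W\succeq\Sigma$ with $\tr W=\max_{G\in\mathcal G}\tr(G\Sigma)$.

Take a random sign $\varepsilon$ and a bounded centred vector $\zeta'$ with covariance $W-\Sigma$, such that $\varepsilon,\zeta,\zeta'$ are independent. For small $c>0$, the estimator $\mu+c(\varepsilon\zeta+\zeta')$ is non-negative and unbiased, and its covariance is $c^2W$. By Jensen's inequality and the hypothesis,
\[
1\le\E\|\varepsilon\zeta+\zeta'\|\le\kappa\sqrt{\tr W}=\kappa\Big(\max_{G\in\mathcal G}\E\,\zeta^\top G\zeta\Big)^{1/2}.
\]
The last expectation is linear in $G$ and in the law of $\zeta$. By the minimax theorem there is a single $G\in\mathcal G$ with $\kappa^2\zeta^\top G\zeta\ge1$ for all unit vectors $\zeta$. Hence $N(\xi)=\kappa(\xi^\top G\xi)^{1/2}$ dominates $\|\xi\|$, and it has radius $\kappa$.
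\end{proof}

\subsection{Proofs of the Euclidean Bounds}\label{app:euclid}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
We construct a potential whose gradient is controlled by the local transport distance. We then average it below that distance and bound the remaining dyadic coefficients.

\emph{Step 1. A potential on the whole cube.} Let $\pi,\phi,\psi$ be optimal for $\alpha,\beta$ in \eqref{eq:KR} and \eqref{eq:dual}. For $z\in[0,1]^D$ define
\[
\delta(z)=\min\Big\{C,\ \min_{\pi(x,y)>0}\big(|z-x|+|z-y|\big)\Big\},\qquad
f(z)=\min\Big\{\frac{C^p}{2},\ \min_{y\in\X}\big(\psi(y)+2^p|z-y|^p\big)\Big\},
\]
with $\delta=C$ if $\pi=0$. The function $\delta$ is $2$-Lipschitz. It is at most $|x-y|$ at both ends of a transported pair $(x,y)$, and at most $C$ everywhere. Thus
\begin{equation}\label{eq:delta}
\langle\delta^p,\alpha+\beta\rangle\le2\,\KR^p_{p,C}(\alpha,\beta).
\end{equation}
Moreover $|f|\le C^p/2$, and $\phi\le f\le\psi$ on $\X$. Hence
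\begin{equation}\label{eq:fxi}
\KR^p_{p,C}(\alpha,\beta)\le\langle f,\xi\rangle .
\end{equation}
Suppose that $f(z)<C^p/2$. Let $y^*$ attain the inner minimum and put $u=|z-y^*|$. Since $\psi\ge-C^p/2$, we have $u\le C/2$. If $\pi(x,y)>0$, then
\[
\psi(y)\le\phi(x)\le\psi(y^*)+2^{p-1}(|z-x|^p+u^p),\qquad\psi(y^*)+2^pu^p\le\psi(y)+2^p|z-y|^p .
\]
Adding these inequalities gives $u^p\le|z-x|^p+2|z-y|^p$. Therefore $u\le2\delta(z)$. For every $z'$ we have $f(z')-f(z)\le2^p((u+|z-z'|)^p-u^p)$. If instead $f(z)=C^p/2$, then $f(z')-f(z)\le0$. Exchanging $z$ and $z'$ and using that $\delta$ is Lipschitz, we obtain
\begin{equation}\label{eq:osc}
|f(z)-f(z')|\lesssim|z-z'|\,\big(\delta(z)+|z-z'|\big)^{p-1}.
\end{equation}
In particular $f$ is Lipschitz, and $|\nabla f|\lesssim\delta^{p-1}$ almost everywhere.

\emph{Step 2. Averaging below the transport distance.} Let $\theta\in(0,1/4]$, and call a dyadic cube $R$ \emph{large} if $\diam R>\theta\sup_R\delta$. Among the cubes of levels $l,\dots,L$ containing $z$, let $Q(z)$ be the first that is not large, or the last if all are large. Write $f_Q$ for the Lebesgue average of $f$ over $Q$, and put $\bar f(z)=f_{Q(z)}$.

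If $Q(z)$ is not large, then $\diam Q(z)\le\theta(\delta(z)+2\diam Q(z))$, so $\diam Q(z)\le2\theta\delta(z)$. By \eqref{eq:osc}, $|f(z)-\bar f(z)|\le K\theta\,\delta(z)^p$, where $K\geq1$ depends only on $p$. We fix $\theta=1/(4K)$. If $Q(z)$ is large, it has level $L$ and $\delta(z)\lesssim2^{-L}$, so $|f(z)-\bar f(z)|\lesssim2^{-Lp}$.

By \eqref{eq:delta}, the points of the first kind contribute at most $\frac12\KR^p_{p,C}(\alpha,\beta)$ to $\langle f-\bar f,\xi\rangle$. Absorbing this term in \eqref{eq:fxi} yields
\begin{equation}\label{eq:absorb}
\KR^p_{p,C}(\alpha,\beta)\lesssim|\langle\bar f,\xi\rangle|+2^{-Lp}\|\xi\|_1 .
\end{equation}

\emph{Step 3. The coefficients are square summable.} Telescoping along the cubes containing each point gives
\[
\langle\bar f,\xi\rangle=\sum_{Q\in\Q_l}f_Q\,\xi(Q)+\sum_{j=l+1}^L\sum_{Q\in\Q_j}b_Q\,\xi(Q).
\]
Here $b_Q=f_Q-f_R$ if the parent $R$ of $Q$ and all ancestors of $R$ of level at least $l$ are large, and $b_Q=0$ otherwise. The first sum has modulus at most $C^p2^{lD/2}N_l(\xi)$.

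Let $R$ be a large parent with side $r$. Then $\delta\lesssim r$ on $R$, and the $L^1$ Poincar\'e inequality on a cube gives
\[
|b_Q|\lesssim r^{1-D}\int_R\delta(z)^{p-1}dz\lesssim r^p .
\]
Multiplying the two bounds and using $D=2p$, we get $b_Q^2\lesssim\int_R(\delta(z)/r)^{p-1}dz$. For fixed $z$, the large cubes containing $z$ have distinct dyadic sides $r\gtrsim\delta(z)$. Since $p>1$, the sum of $(\delta(z)/r)^{p-1}$ over these cubes is bounded by a constant. Integrating over $[0,1]^D$ gives $\sum_Qb_Q^2\lesssim1$. The lemma now follows from Cauchy--Schwarz and \eqref{eq:absorb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Define $L\ge0$ by $2^{LD}\le n<2^{(L+1)D}$. Put $a_0=C^p$, and $a_j=\min\{C,2^{-j}\}^p2^{jD/2}$ for $1\le j\le L$. Grouping the terms of $S_n^2$ dyadically, and using $a_j\le2^{D/2}a_{j-1}$ for the last group, shows that $S_n\asymp\|a\|_2$.

\emph{Step 1. Upper bound.} Let $l$ be the largest $j\in\{0,\dots,L\}$ with $2^{-j}\ge C$, and $l=0$ if there is none. Then $a_l=C^p2^{lD/2}$, and $a_j=2^{j(D/2-p)}$ for $j>l$. If $l=L$, the admissible pair $(0,C^p/2)$ gives $\Gamma_n\lesssim a_L$. Assume now that $l<L$, so that $2^{-Lp}\sqrt n\lesssim a_L$, and write $\xi=\nu-\mu$.

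Let $D\ne2p$. Leave the common mass of $\nu$ and $\mu$ in place. Match as much of the rest as possible inside the cubes of level $L$, then of level $L-1$, and so on down to level $l$, and delete what remains. After level $j$ the unmatched mass is $\sum_{Q\in\Q_j}|\xi(Q)|\le2^{jD/2}N_j(\xi)$. Hence
\[
\KR^p_{p,C}(\nu,\mu)\lesssim\sum_{j=l}^La_jN_j(\xi)+2^{-Lp}\|\xi\|_1 .
\]
Lemma \ref{lem:sum} gives $\Gamma_n\lesssim\sum_{j=l}^La_j$. This is $\lesssim\|a\|_2$, since $(a_j)_{j>l}$ is geometric with ratio different from one.

Let $D=2p>2$. Then $a_j=1$ for $j>l$, and the middle term in Lemma \ref{lem:crit} is a kernel seminorm of radius $\sqrt{L-l}$. Lemma \ref{lem:sum} gives $\Gamma_n\lesssim a_l+\sqrt{L-l}+a_L\lesssim\|a\|_2$.

Let $D=2$ and $p=1$. Here we use Fourier smoothing as in \citet{BL21}. Extend a function $f$ from \eqref{eq:dual1} to $[0,1]^2$ with the same bounds, and then by reflection to the torus $(\R/2\mathbb Z)^2$. Its coefficients with respect to $e_k(x)=e^{i\pi k\cdot x}$, $k\in\mathbb Z^2$, satisfy $\sum_k(C^{-2}+|k|^2)|\hat f(k)|^2\le1$ by Parseval's identity. Convolution with a centred Gaussian of covariance $n^{-1}I$ changes $f$ by at most $2n^{-1/2}$. By Cauchy--Schwarz, $(N,2n^{-1/2})$ is therefore admissible, where
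\[
N(\xi)^2=\sum_{k\in\mathbb Z^2}\frac{e^{-\pi^2|k|^2/n}}{C^{-2}+|k|^2}\,|\langle e_k,\xi\rangle|^2 .
\]
Order $\mathbb Z^2$ by norm. For $m\ge2$ the $m$-th point has $|k|^2\asymp m$. Thus, for an absolute constant $c>0$,
\[
\rad(N)^2\lesssim C^2+\sum_{m\ge2}e^{-cm/n}\min\{C^2,1/m\}\lesssim S_n^2 .
\]
Since $a_L=1$, we conclude that $\Gamma_n\lesssim S_n$.

\emph{Step 2. Lower bound.} Let $\X$ consist of the centres of the cubes in $\Q_{L+1}$, and let $\mu$ be the uniform probability measure. For $Q\in\Q_j$ with $1\le j\le L$, split $Q$ into two halves along the first coordinate. Let $h_Q$ equal $1$ on one half, $-1$ on the other, and $0$ outside $Q$. For the cube of level zero put $h_Q=1$. These functions are orthogonal in $L^2(\mu)$. With independent random signs $\varepsilon_Q$ set
\[
\nu_j=\Big(1+\sum_{Q\in\Q_j}\varepsilon_Qh_Q\Big)\mu,\qquad0\le j\le L .
\]
We have $\KR^p_{p,C}(\nu_0,\mu)=C^p/2$. For $j\ge1$, the measure $\nu_j$ vanishes on half of the cubes of level $j+1$. In each of these, a fraction at least $2^{-D}$ of the grid points has distance at least $2^{-j-3}$ from the boundary. Their $\mu$-mass must be moved that far or deleted. Hence $\KR^p_{p,C}(\nu_j,\mu)\gtrsim a_j2^{-jD/2}$ for all $j$.

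Let $\Pi_j$ be the orthogonal projection in $L^2(\mu)$ onto the span of $\{h_Q:Q\in\Q_j\}$. Since $\|h_Q\|_{L^2(\mu)}^2=2^{-jD}$, a second moment computation gives $\E|\langle f,\nu_j-\mu\rangle|\le2^{-jD/2}\|\Pi_jf\|_{L^2(\mu)}$.

Now let $\hat\mu=\nu_j$ with probability $a_j2^{jD/2}/Z$, independently of the signs, where $Z=\sum_ja_j2^{jD/2}$. Then $\E[\KR^p_{p,C}(\hat\mu,\mu)]\gtrsim\|a\|_2^2/Z$. The Cauchy--Schwarz and Bessel inequalities give $\Delta(\hat\mu,\mu)\le\|a\|_2/Z$. Finally $\TV(\hat\mu,\mu)=1\le\sqrt{2n}\,\|a\|_2/Z$, because $\sum_{j\le L}2^{jD}\le2n$. Thus $\Delta_n(\hat\mu,\mu)\le\sqrt2\,\|a\|_2/Z$, and \eqref{eq:main} forces $\Gamma_n\gtrsim\|a\|_2$.
\end{proof}

\subsection{Proofs for Transport Plans}\label{app:plans}

The following lemma is a version of classical sensitivity bounds for linear programs \citep{CGST86,MS87}. We include the proof to track the constant.

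\begin{lemma}\label{lem:lp}
Let $A$ be a $0$--$1$ matrix without zero columns and $c$ a real vector. For $b\ge0$ let $\mathcal S(b)$ be the set of maximizers of $c^\top w$ subject to $w\ge0$ and $Aw\le b$. Let $\kappa(A)$ be the largest operator norm $\|B^{-1}\|_{\ell_1\to\ell_1}$ over invertible square submatrices $B$ of $A$. Then for $b,b'\ge0$ each $w\in\mathcal S(b)$ is within $\ell_1$-distance $\kappa(A)\|b-b'\|_1$ of $\mathcal S(b')$.
\end{lemma}
\begin{proof}
Take $w'\in\mathcal S(b')$, and let $z=b-Aw$ and $z'=b'-Aw'$. The vector $(w'-w,z'-z,b'-b)$ lies in the subspace $\{(g,h,e):Ag+h=e\}$. Every vector of a subspace is a sum of non-zero vectors of that subspace which have minimal support and agree with it in sign on their support \citep{Roc69}. Let $(g_i,h_i,e_i)$ be such a decomposition.

If $e_i=0$, then $w+g_i$ is feasible for $b$ and $w'-g_i$ is feasible for $b'$, so $c^\top g_i=0$. Hence $w''=w+\sum_{i:\,e_i\ne0}g_i$ has the same value as $w'$. It is feasible for $b'$ by the agreement of signs, so $w''\in\mathcal S(b')$.

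If $e_i\ne0$, minimality implies that the columns of $[A\ I]$ in the support of $(g_i,h_i)$ are independent. Complete them to a basis by unit columns, and delete all unit columns together with their rows. This leaves an invertible submatrix of $A$ which maps the non-zero part of $g_i$ to a subvector of $e_i$. Thus $\|g_i\|_1\le\kappa(A)\|e_i\|_1$. The claim follows because $\sum_i\|e_i\|_1=\|b'-b\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plan}]
UOT plans maximize $\sum(C^p-d^p)\pi$ under the marginal constraints. The constraint matrix $A$ is the incidence matrix of a complete bipartite graph, so it is totally unimodular of rank $2M-1$. By Cramer's rule $\kappa(A)\le2M-1$, and Lemma \ref{lem:lp} gives the first bound. Lemma \ref{lem:groth} with $N=\|\cdot\|_2$ yields
\begin{equation}\label{eq:TV}
\E\,\TV(\hat\mu,\mu)\le2\sqrt M\,\Delta(\hat\mu,\mu),
\end{equation}
which gives the second.
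\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planlow}]
We send the positive parts of $k$ independent errors through a path of length $k$. Consider the tree with vertices $x_1,\dots,x_k$, $y_1,\dots,y_k$, $z_0,\dots,z_k$ and edges $x_iy_i$, $x_iz_0$ and $z_{i-1}z_i$ for $1\le i\le k$. Put $\omega(z_k)=0$ and $\omega=1$ elsewhere. Let $d^p(u,v)=1-(\omega(u)+\omega(v))/8$ on edges, and $d=3/2$ for all other distinct pairs. All non-zero distances lie in $[3/4,3/2]$, so $d$ is a metric.

Let $\mu$ live on the $x_i$ and the $z_i$ with odd $i$, and let $\nu$ live on the remaining vertices. Give mass $2$ to each of $z_1,\dots,z_k$ and mass $1$ to every other vertex. For measures with these supports, a UOT plan uses only tree edges and maximizes $\sum_v\omega(v)\ell(v)$, where $\ell(v)$ is the mass matched at $v$.

Write $m(v)$ for the estimated mass at $v$. Always $\ell(v)\le m(v)$ and $\ell(y_i)\le\min\{m(x_i),m(y_i)\}$. If $m$ is close to the population masses, exactly one plan attains the second bound at all $y_i$ and the first at all other vertices except $z_k$. It sends the total mass $S=\sum_i(m(x_i)-m(y_i))_+$ from the $x_i$ to $z_0$. Its mass $\pi_i$ on the edge $z_{i-1}z_i$ satisfies
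\[
\pi_1=m(z_0)-S,\qquad\pi_{i+1}=m(z_i)-\pi_i .
\]
The population plan has $\pi_i=1$. With probability tending to one, therefore, $\pi_i-1=(-1)^iS+Z_i$, where $Z_i$ is a signed sum of the errors at $z_0,\dots,z_{i-1}$.

By the central limit theorem, $\sqrt t\,(\pi_i-1)$ converges in law to a variable with mean $\pm k/\sqrt\pi$. Fatou's lemma shows that the lower limit in the theorem is at least $k^2/\sqrt\pi$. Since $M\le4k$ and $\MM(\mu+\nu)=4k+1\le5k$, this exceeds the stated bound.
\end{proof}

\subsection{Proofs for Barycenters}\label{app:bary}

We use a multi-marginal description in the spirit of \citet{AC11} and \citet{HKM23}. Let $\dum$ be a dummy symbol. For $h\in(\X\cup\{\dum\})^J$ and $y\in\Y$ put
\[
g_h(y)=\sum_{i:\,h_i\ne\dum}\big(C^p-d^p(h_i,y)\big)-\frac{JC^p}{2},\qquad c_h=\max_{y\in\Y}g_h(y).
\]

\begin{lemma}\label{lem:mm}
The barycenters are exactly the measures $\sum_hw_h\lambda_h$, where $h\ne(\dum,\dots,\dum)$, each $\lambda_h$ is a probability measure on the maximizers of $g_h$, and $w\ge0$ maximizes $\sum_hc_hw_h$ subject to
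\begin{equation}\label{eq:mm}
\sum_{h:\,h_i=x}w_h\le\mu^i(x)\qquad\text{for all }1\le i\le J,\ x\in\X .
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi^i$ be sub-couplings of $\mu^i$ and $\nu$. Let $q_i(x,\cdot)$ be the density of $\pi^i(x,\cdot)$ with respect to $\nu$, and put $q_i(\dum,\cdot)=1-\sum_xq_i(x,\cdot)$. The measures $\nu_h=\prod_iq_i(h_i,\cdot)\,\nu$ sum to $\nu$, their masses satisfy \eqref{eq:mm}, and $\pi^i(x,\cdot)=\sum_{h:\,h_i=x}\nu_h$. Conversely, this formula defines sub-couplings from any family $(\nu_h)$ whose masses satisfy \eqref{eq:mm}. In both cases the sum of the $J$ costs in \eqref{eq:KR} equals
\[
\frac{C^p}{2}\sum_i\MM(\mu^i)-\sum_h\int g_h\,d\nu_h .
\]
Minimizing over $(\nu_h)$ gives the claim, since $g_{(\dum,\dots,\dum)}<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bary}]
The matrix $A$ of \eqref{eq:mm} has $JM$ rows and at most $J$ ones in each column. Cramer's rule and Hadamard's inequality give $\kappa(A)\le JM\,J^{JM/2}$. Neither $A$ nor the functions $g_h$ depend on the measures. Given $\sum_hw_h\lambda_h\in\mathbf B$, Lemmas \ref{lem:lp} and \ref{lem:mm} provide $\sum_hw'_h\lambda_h\in\hat{\mathbf B}$ with $\|w-w'\|_1\le\kappa(A)\sum_i\TV(\hat\mu^i,\mu^i)$. The total variation distance of these two barycenters is at most $\|w-w'\|_1$. The same holds with $\mathbf B$ and $\hat{\mathbf B}$ exchanged. Take expectations and use \eqref{eq:TV}. The last assertion follows from $\KR^p_{p,C}\le\frac{C^p}{2}\TV$.
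\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barylow}]
Three-marginal transportation problems can encode general linear systems \citep{DO06}. We realize a repeated doubling with barycentric costs.

\emph{Step 1. The space.} Let $\X$ consist of $a_0,\dots,a_k$, which carry $\mu^1$, of $b_0,\dots,b_{k-1},b_*$, which carry $\mu^2$, and of $e_0,\dots,e_{k-1},e_*$, which carry $\mu^3$. Call the triples
\[
T_j=(a_j,b_j,e_j),\quad U_j=(a_{j+1},b_j,e_*),\quad V_j=(a_{j+1},b_*,e_j)\quad(0\le j<k),\qquad T_k=(a_k,b_*,e_*)
\]
\emph{listed}. For a listed triple $h$ let $n_h\in\{1,2,3\}$ count its members other than $b_*$ and $e_*$. Add a hub $y_h$ and join it to the three members by segments of length $r_h\ge1$, where $3r_h^p=(15-n_h)/4$. Let $\Y$ be the resulting metric graph.

Distinct points of $\X$ are at distance at least $2$. Only tuples with $h_i$ in the support of $\mu^i$ or equal to $\dum$ can carry weight. Such a tuple with at most two members has $c_h<0$, since $5/4-2<0$. For a triple, $g_h(y)=15/4-\sum_id^p(h_i,y)$.

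Let $y$ lie in the star formed by the three segments at some hub. If a shortest path from $y$ to some $h_i$ leaves this star, then it has length at least $2$. The other two distances also add up to at least $2$. By convexity $\sum_id^p(h_i,y)\ge3(4/3)^p\ge4$, so $g_h(y)<0$. Otherwise $h$ is the listed triple of that hub, and $\sum_id(h_i,y)\ge3r_h$ with equality only at $y_h$. Hence only listed triples have $c_h\ge0$. For them $c_h=n_h/4$, and $y_h$ is the unique maximizer.

\emph{Step 2. The barycenter.} Let $0\le\eta\le2^{-k-1}$. Give mass $\frac12+\eta$ to $a_0$, mass $\frac32$ to the other $a_j$, mass $1$ to all $b_j$ and $e_j$, and mass $k+1$ to $b_*$ and $e_*$. The objective in Lemma \ref{lem:mm} is one quarter of the mass used at points other than $b_*$ and $e_*$. All these points are saturated exactly when
\[
w_{T_0}=\tfrac12+\eta,\qquad w_{U_j}=w_{V_j}=1-w_{T_j},\qquad w_{T_{j+1}}=2w_{T_j}-\tfrac12 .
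\]
The solution $w_{T_j}=\frac12+2^j\eta$ is feasible. So the barycenter $\nu_\eta=\sum_hw_h\delta_{y_h}$ is unique. The hubs are at distance at least $2$ from each other, and $C^p/2\ge1$. The excess mass at $y_{T_k}$ therefore gives $\KR^p_{p,C}(\nu_\eta,\nu_0)\ge2^k\eta$.

\emph{Step 3. Two hypotheses.} Take $\eta=\min\{2^{-k-1},1/(2\sqrt t)\}$. The laws $P_\eta$ and $P_0$ of the data differ only in the count at $a_0$. Their Kullback--Leibler divergence is at most $2t\eta^2\le1/2$. By Pinsker's inequality their common part $P_\eta\wedge P_0$ has mass at least $1/2$. The triangle inequality then yields
\[
\E_0\KR_{p,C}(\tilde\nu,\nu_0)+\E_\eta\KR_{p,C}(\tilde\nu,\nu_\eta)\ge\tfrac12(2^k\eta)^{1/p}\ge\tfrac14\min\{1,2^kt^{-1/2}\}^{1/p}.
\]
One of the two hypotheses therefore satisfies the claimed bound.
\end{proof}

\end{document}
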